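# A SHORT PROOF OF TWO-SIDED SAFE SCREENING FOR TVERSKY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A segmentation decoder turns foreground probabilities into a mask. For the plug-in Tversky criterion, Anonymous (2026) showed that an optimal mask can be found among the prefixes of the probability ranking, and that two closed-form thresholds decide coordinates at both ends of the ranking in advance. This note proves these results, under the same assumptions, from a single cross-multiplication. Each mask is assigned a cutoff, and clearing denominators shows that an optimal mask has the largest cutoff. The same inequality, applied to masks that differ in one coordinate, shows that this cutoff separates the selected probabilities from the rest. The proof uses no derivative, no parametric subproblem, and no conversion between scores and thresholds.

## 1 INTRODUCTION

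Segmentation models report a probability for each pixel or voxel, while Dice, intersection over union (IoU), and the Tversky index (Tversky, 1977) are scores of a discrete mask. Ranking-based decoders connect the two by sorting the probabilities and keeping the best prefix (Dai & Li, 2023; Wang & Dai, 2025).

On large volumes the sort is expensive. Anonymous (2026), called the *source paper* below, proves that it can be confined to the probabilities between two explicit thresholds. That proof works with scores and then translates them into thresholds through a linear-fractional map. This note shows that the translation can be omitted.

### 1.1 Literature Review

**Threshold rules for F-scores.** Zhao et al. (2013) and Lipton et al. (2014) characterize the optimal $F_1$ threshold, which is half the optimal score. The argument of Lipton et al. is the closest precedent for this note. They change the decision on one small region and compare the two scores, and they also observe that the threshold is at most $1/2$. Chzhen (2019) treats general F-scores through an excess-score identity, and Nordström et al. (2022) describe all Dice-optimal segmentations.

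**Linear-fractional metrics.** Koyejo et al. (2014) obtain threshold rules for general linear-fractional metrics, with the threshold expressed through the optimal value. Della Vecchia (2026) rederives such rules from a fixed-point equation, assuming that the probabilities have a bounded density.

**Fractional programming.** Dinkelbach (1967) replaces a ratio by a parametric difference. Over binary vectors, threshold structure for a single ratio is classical (Hammer & Rudeanu, 1968; Hansen et al., 1991).

**Order-equivalent similarity indices.** Dice and IoU order pairs of sets identically, as does the whole symmetric family containing them (Gower & Legendre, 1986). More generally, the order induced by an unsmoothed Tversky index depends only on the ratio of its two weights (Omhover et al., 2006). The cancellation used below is a smoothed form of this fact.

### 1.2 Motivation and Contribution

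The screening theorem belongs to the source paper, and both order equivalence and one-coordinate comparison are known ideas. The contribution here is a shorter proof that combines them. Its starting point is that the fractions in the exclusion threshold are values of a single function of the mask, which every optimal mask maximizes. The numerator and denominator of this function change in a very simple way when one coordinate is switched. As a result, one inequality identifies the optimal threshold and bounds it from below, and the upper bound can be read from the definition.

No cited result is used in the proofs, which are given in full in Appendix A.

## 2 TVERSKY-TYPE METRICS AND THEIR CUTOFFS

Fix $d\ge1$ and $\mathbf p\in[0,1]^d$. Identify a mask with a set $A\subseteq[d]=\{1,\dots,d\}$, and write $s(A)=\sum_{j\in A}p_j$ and $\mu=s([d])$. The plug-in Tversky criterion is

$$
R(A)=\frac{s(A)+\gamma_N}{s(A)+\alpha\,[\,|A|-s(A)\,]+\beta\,[\,\mu-s(A)\,]+\gamma_D}. \tag{1}
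$$

A mask is *optimal* if it maximizes $R$ over all subsets of $[d]$. The hypotheses are those of the source paper.

**Assumption 1** (Tversky parameters)**.** *(i) $\alpha,\beta\ge0$ and $\alpha+\beta>0$; (ii) $0\le\gamma_N\le\gamma_D$; (iii) $\beta\mu+\gamma_D>0$.*

Define the *cutoff* of a mask by

$$
t(A)=\frac{\alpha\,[\,s(A)+\gamma_N\,]}{D(|A|)},\qquad D(\tau)=\alpha\tau+\beta\mu+\gamma_D-(1-\alpha-\beta)\gamma_N. \tag{2}
$$

For unsmoothed Dice, $t=R/2$. In general the cutoff has the following properties.

**Proposition 1** (Cutoff of an optimal mask)**.** *Under Assumption 1, the denominators in (1) and (2) are positive, and every optimal mask $S$ satisfies*

$$
t(A)\le t(S)\le\frac{\alpha}{\alpha+\beta}\quad\text{for all }A\subseteq[d], \tag{3}
$$

$$
p_j\le t(S)\ \text{ for } j\notin S,\qquad p_j\ge t(S)\ \text{ for } j\in S. \tag{4}
$$

Thus (4) says that $t(S)$ is the threshold of $S$, and (3) brackets it by quantities that can be computed without knowing $S$.

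## 3 SAFE SCREENING FROM CUTOFFS

Take any ordering $p_{j_1}\ge\dots\ge p_{j_d}$. Let $P_\tau=\{j_1,\dots,j_\tau\}$ and $\pi_\tau=R(P_\tau)$ for $0\le\tau\le d$, and let $p_{\max}=p_{j_1}$. The source paper's thresholds and screened sets are

$$
p_H=\frac{\alpha}{\alpha+\beta},\qquad H=\{j:p_j>p_H\},
$$

$$
p_L=\min\Big[p_{\max},\ \max\big\{t(\{j_1\}),\,t(H),\,t([d])\big\}\Big],\qquad L=\{j:p_j<p_L\}.
$$

By (2), the three cutoffs in $p_L$ are $\alpha(p_{\max}+\gamma_N)/D(1)$, $\alpha(s(H)+\gamma_N)/D(|H|)$, and $\alpha(\mu+\gamma_N)/D(d)$, which is how the source paper writes them.

**Algorithm 1** (Screened prefix search; Anonymous, 2026)**.**

1. Form $H$, $L$, and $M=[d]\setminus(H\cup L)$.
2. Order $M$ so that $p_{k_1}\ge\dots\ge p_{k_{|M|}}$.
3. Return a highest-scoring mask among $H\cup\{k_1,\dots,k_\ell\}$, $0\le\ell\le|M|$.

The next theorem collects the main result of the source paper. Its four parts are, in order, that paper's Proposition 1, Corollary 1, Corollary 2, and the exactness of its algorithm.

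**Theorem 1** (Two-sided safe screening; Anonymous, 2026)**.** *Under Assumption 1, however ties are broken:*

*(a) $P_{\tau^\ast}$ is optimal for every $\tau^\ast\in\arg\max_{0\le\tau\le d}\pi_\tau$;*

*(b) every optimal mask contains $H$;*

*(c) every optimal mask is disjoint from $L$;*

*(d) Algorithm 1 returns an optimal mask.*

**Computational cost.** Step 1 needs only sums, comparisons, and a maximum, and step 3 needs one cumulative sum. This gives the source paper's bounds of $O(d+|M|\log|M|)$ time and $O(|M|)$ sorting workspace.

**A slightly stronger exclusion rule.** By (3) and (4), any mask $A$ certifies the exclusion of all $j$ with $p_j<t(A)$. In particular, the cap at $p_{\max}$ in $p_L$ can be dropped. This can matter under smoothing. For $d=1$, $p_1=1/10$, $\alpha=\beta=1/2$, and $\gamma_N=\gamma_D=1$, the set $L$ is empty, whereas $t(H)=10/21$ excludes the coordinate.

## 4 COMPARISON OF PROOFS

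Write $\kappa=1-\alpha-\beta$, and let $h(u)=\alpha u/(1-\kappa u)$ be the map from scores to thresholds.

**The original proof.** The source paper differentiates the score at fixed mask size to obtain prefix optimality. It then derives two forms of a criterion, stated through $h$, for one prefix to improve on the previous one. Inclusion uses the first form. Exclusion uses the second and treats the cases $\tau^\ast=0$, $\tau^\ast=1$, and $\tau^\ast\ge2$ separately. It also needs the monotonicity of $h$ and the values of $h$ at three trial scores. In Appendix A there is no derivative, case division, or map $h$, and prefix optimality is a by-product of (4).

**The parametric route.** The shortest alternative I know is assembled from Dinkelbach's method:

1. Check that the denominator of $R$ is positive and that $0\le R\le1$.
2. With $\lambda=\max R$, subtract $\lambda$ times the denominator from the numerator, and conclude that optimal masks maximize $\sum_{j\in A}[(1-\kappa\lambda)p_j-\alpha\lambda]$.
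3. Show that $1-\kappa u>0$ on $[0,1]$, so that the threshold is $h(\lambda)$.
4. Show that $h$ is nondecreasing on $[0,1]$, so that $h(R(A))\le h(\lambda)\le h(1)$.
5. Simplify $h(R(A))$ and $h(1)$ to reach the closed forms.

The proof of Proposition 1 has counterparts of steps 1 and 2. In place of steps 3–5 it uses the linear identity in (5) and adds one term to both sides of an inequality. The saving over this route is smaller than the saving over the original proof, and it consists in removing $\lambda$ and $h$ altogether.

**The F-score argument.** The comparison of Lipton et al. (2014) is stated for unsmoothed $F_1$, where $\kappa=0$ and $h$ merely halves the score. Inequality (6) makes the general case equally direct, including unequal smoothing constants and the boundary cases $\alpha=0$ and $\beta=0$.

## 5 DISCUSSION

The two certificates are bounds on one number, the largest cutoff. It is at most $\alpha/(\alpha+\beta)$ because expected errors are nonnegative, and it is at least the cutoff of any trial mask because it is a maximum.

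Like the main text of the source paper, this note concerns a ratio of expected counts in exact arithmetic. The expectation of the random Tversky ratio, which the source paper studies separately in its Appendix D, is a different objective and is not treated here.

## A TECHNICAL PROOFS

### A.1 Proof of Proposition 1

*Proof.* Put $N_A=s(A)+\gamma_N$ and $E_A=\alpha[\,|A|-s(A)\,]+\beta[\,\mu-s(A)\,]+\gamma_D-\gamma_N$, and write $D_A=D(|A|)$. Then

$$
R(A)=\frac{N_A}{N_A+E_A},\qquad D_A=(\alpha+\beta)N_A+E_A. \tag{5}
$$

Both $N_A$ and $E_A$ are nonnegative, and $N_A=0$ forces $E_A\ge\beta\mu+\gamma_D>0$. Hence both denominators are positive, and $t(A)=\alpha N_A/D_A\le\alpha/(\alpha+\beta)$.

Clearing denominators in $R(A)\le R(S)$ gives $N_AE_S\le N_SE_A$. Adding $(\alpha+\beta)N_AN_S$ to both sides gives

$$
N_AD_S\le N_SD_A, \tag{6}
$$

so $t(A)\le t(S)$. This proves (3).

If $A$ is $S$ with coordinate $j$ added ($+$) or removed ($-$), then $N_A=N_S\pm p_j$ and, by (2), $D_A=D_S\pm\alpha$. Inequality (6) becomes $\pm p_jD_S\le\pm\alpha N_S$, which is (4). □

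### A.2 Proof of Theorem 1

*Proof.* Let $S$ be any optimal mask. One exists because there are finitely many masks.

(a) By (4), no probability outside $S$ exceeds one inside. So $P_{|S|}$ has the same size and probability sum as $S$, and hence the same score. Therefore $\max_\tau\pi_\tau=\max_AR(A)$.

(b) If $j\in H$, then $p_j>p_H\ge t(S)$ by (3), so $j\in S$ by (4).

(c) If $j\in L$, then $p_j<p_L\le t(S)$ by (3), so $j\notin S$ by (4).

(d) By (b) and (c), $S=H\cup(S\cap M)$. The argument in (a), applied within $M$, shows that the candidate with $\ell=|S\cap M|$ has score $R(S)$. □

## B THE AUXILIARY PREFIX LEMMAS

The source paper also states a marginal-improvement criterion and a unimodality property (its Lemmas 1 and 2). Neither is needed above, but the same calculation recovers both.

The steps leading to (6) show that, for any two masks, $R(A)-R(S)$ has the sign of $N_AD_S-N_SD_A$. Take $S=P_\tau$ and $A=P_{\tau+1}$, and let $q=p_{j_{\tau+1}}$. Then

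$$
N_AD_S-N_SD_A=D_S\,[\,q-t(P_\tau)\,]=D_A\,[\,q-t(P_{\tau+1})\,].
$$

Thus $\pi_{\tau+1}-\pi_\tau$, $q-t(P_\tau)$, and $q-t(P_{\tau+1})$ have the same sign. This is the marginal-improvement criterion, since (5) gives $t(P_\tau)=\alpha\pi_\tau/[1-(1-\alpha-\beta)\pi_\tau]$ for every $\tau$.

If $\pi_{\tau+1}\le\pi_\tau$ and $\tau+2\le d$, then $p_{j_{\tau+2}}\le q\le t(P_{\tau+1})$, so $\pi_{\tau+2}\le\pi_{\tau+1}$. Unimodality follows by induction.
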